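# Non-convex M-estimators Cannot Attain the Bayes Error in Sparse Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a high-dimensional generalized linear model with a log-concave prior and likelihood, one can design a loss and a penalty whose regularized empirical risk minimizer is Bayes optimal. It is natural to expect the same without log-concavity, provided that non-convex objectives are allowed and are minimized globally. We show that this is false for a standard problem: learning a sparse halfspace from Gaussian features with random label flips. For every sampling ratio, every flip probability in $(0,1/2)$ and every small enough sparsity level $s$, message passing attains the Bayes squared error, which is of order $s^2$. The global minimizer of the designed objective has squared error close to one, as the zero vector does. Moreover, no other loss and separable penalty attain the Bayes error, under conditions mild enough to include the 0–1 loss and the $\ell_0$ penalty.

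## 1 Introduction

Most linear predictors are trained by choosing a loss $L$ and a penalty $R$ and solving

$$
\hat\theta\in\arg\min_{\theta\in\mathbb R^p}H(\theta),\qquad H(\theta)=\sum_{i=1}^n L(y_i,\langle x_i,\theta\rangle)+\sum_{j=1}^pR(\theta_j).\tag{1}
$$

When $n$ and $p$ are comparable, the negative log-likelihood and log-prior are not the best choices. Advani and Ganguli [1] found the right ones for log-concave generalized linear models. Their explicit pair $(L^*,R^*)$, which we call the *matched pair*, makes (1) as accurate as the posterior mean. Aubin, Krzakala, Lu and Zdeborová [2, Section 4] used the same formulas to reach the Bayes generalization error in classification.

Both derivations are stated under log-concavity. The formulas need no such hypothesis, and [2] describes the resulting program as a non-convex one. The argument, however, only identifies fixed points of Bayesian message passing with stationary points of (1). It leaves the following question open.

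> Without log-concavity, does the global minimizer of (1) attain the Bayes error, either for the matched pair or for some other pair?

We answer both parts in the negative, using two examples.

The first is sparse classification with noisy labels, also known as noisy one-bit compressed sensing. The signal has a Gauss–Bernoulli prior and each label is flipped with a fixed probability. The second is a noiseless perceptron with nearly ternary weights. Its likelihood is log-concave, so its matched loss is convex.

The failure comes from the scale of $\theta$. An accurate posterior produces a matched loss that saturates at very small margins. A vector of tiny norm can therefore fit the labels, and the matched penalty barely charges for such a vector, even a dense one.

**Summary of contribution:** Formal statements are in Section 3.1.

- In the first example, with a fraction $s$ of nonzero weights, the Bayes squared error is $\Theta(s^2)$ and message passing attains it. Every global minimizer of the matched objective has squared error $1-O(\sqrt s)$. Its excess test error is bounded below by a constant, against $\Theta(s)$ for the posterior mean.
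- In the same model, no admissible loss and penalty attain the Bayes error, even with data-dependent tuning over a compact family. A fast iterative algorithm is thus strictly more accurate than the exact solution of any such program (1).
- In the second example the matched objective also fails. Losing log-concavity of the prior alone is therefore enough to break the construction of [1, 2].

## Related work

Optimal convex losses were derived for regression by Bean et al. [4] and for binary models by Taheri et al. [18]. Gribonval [9] showed that a posterior mean under additive Gaussian noise is the proximal map of a possibly non-convex penalty. This is the scalar identity behind the matched pair.

Celentano and Montanari [7] proved that convex penalties can fall short of the Bayes error in linear regression with a prior that is not log-concave. Tan, Yang and Rush [19] obtain such barriers for rotationally invariant designs. These are the closest impossibility results that we know of, and they rely on convexity. Ours concerns classification and allows both $L$ and $R$ to be non-convex or discontinuous.

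For non-convex losses, Mei, Bai and Montanari [15] describe the landscape when $n\gtrsim p\log p$. In the proportional regime, Vilucchio et al. [20] characterize the global minimum when the optimizer of Gordon's lower bound satisfies regularity and stability conditions. Montanari and Saeed [16] study when the landscape is topologically trivial, and Liu, Adhikari and Pandit [13] analyze non-convex M-estimation through message passing. Celentano et al. [6] show that a non-separable objective, the TAP free energy, has a Bayes-optimal local minimizer in linear models. To our knowledge, none of these works decides the question above.

We use the formula for the optimal overlap due to Barbier et al. [3], and the state evolution of approximate message passing (AMP) [5, 8, 11, 17]. Analyzing further matrix-vector operations by appending them to an AMP run is a standard device, developed systematically in [8]. Lemma 3 corrects a classifier using only the examples of small margin, as in the perceptron algorithm of Kim and Roche [12].

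## 2 Problem setup and Assumption

The matrix $X\in\mathbb R^{n\times p}$ has independent $N(0,1/p)$ entries and rows $x_i$, and $n/p\to\alpha\in(0,\infty)$. The coordinates of $\theta^*$ are drawn independently from a prior $P_0$ with mean zero and variance one. The labels are

$$
y_i=\xi_i\operatorname{sign}\langle x_i,\theta^*\rangle,
$$

where the $\xi_i$ are independent signs with $\mathbb P(\xi_i=-1)=\eta$. We write $\bar\theta=\mathbb E[\theta^*\mid X,y]$ for the posterior mean. The test error of a vector $\theta\ne0$ is

$$
\operatorname{err}(\theta)=\eta+\frac{1-2\eta}{\pi}\,\angle(\theta,\theta^*).
$$

**Assumption 1 (Noisy labels).** $\eta\in(0,1/2)$ and $P_0=(1-s)\delta_0+sN(0,1/s)$.

**Assumption 2 (Noiseless labels).** $\eta=0$ and $P_0=(1-s)\big(\tfrac12\delta_0+\tfrac14\delta_{\sqrt2}+\tfrac14\delta_{-\sqrt2}\big)+sN(0,1)$.

**Assumption 3 (Admissible pairs).** The three functions $L(1,\cdot)$, $L(-1,\cdot)$ and $R$ do not depend on $p$, and satisfy the following.

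- Each is Borel and continuous almost everywhere.
- Each has finite norm $\|f\|_*=\sup_x|f(x)|/(1+x^2)$.
- At least one is not almost everywhere constant.

This covers the square, logistic, hinge, ramp, sigmoid, Tukey and 0–1 losses. It covers the SCAD and MCP penalties, and the $\ell_q$ penalties for $0\le q\le2$.

"W.h.p." means with probability tending to one as $p\to\infty$, with $\alpha,\eta,s$ fixed. Unless stated otherwise, the constants $c,C$ depend only on $\alpha$ and $\eta$, and $o_s(1)$ refers to $s\to0$. We use throughout that $\|X\|_{op}\le2+\sqrt\alpha$ w.h.p., and that $\|X\|_{op}$ has bounded moments.

## 3 Algorithm and Analysis

The algorithm and the matched pair are built from two scalar problems. Below, $G$ is an independent standard Gaussian, and $\phi,\Phi$ are its density and distribution function.

For $a>0$, let $\Theta\sim P_0$ and $\Gamma=a\Theta+\sqrt a\,G$. Put

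$$
\Lambda_a(\gamma)=\log\mathbb E\,e^{\gamma\Theta-a\Theta^2/2},\qquad f_a=\Lambda_a',\qquad \operatorname{mmse}(a)=\mathbb Ef_a'(\Gamma).
$$

Then $f_a(\Gamma)=\mathbb E[\Theta\mid\Gamma]$ and $f_a'(\Gamma)=\operatorname{Var}(\Theta\mid\Gamma)$.

For $v\in(0,1]$, let $\zeta\sim N(0,1-v)$, $Z=\zeta+\sqrt v\,G$ and $Y=\xi\operatorname{sign}Z$. With $F=\eta+(1-2\eta)\Phi$, we have $\mathbb P(Y=y\mid\zeta)=F(y\zeta/\sqrt v)$. Put

$$
g_v(y,\zeta)=\partial_\zeta\log F(y\zeta/\sqrt v),\qquad I(v)=\mathbb E\,g_v(Y,\zeta)^2 .
$$

**Algorithm 1 (Bayesian AMP [3, 17]).** Set $\theta^0=0$, $g^{-1}=0$ and $V_0=1$. For $t=0,1,\dots$, applying functions coordinatewise, compute

$$
\begin{aligned}
\zeta^t&=X\theta^t-V_tg^{t-1}, & g^t&=g_{V_t}(y,\zeta^t), & A_t&=\alpha I(V_t),\\
\gamma^t&=X^\top g^t+A_t\theta^t, & \theta^{t+1}&=f_{A_t}(\gamma^t), & V_{t+1}&=\operatorname{mmse}(A_t).
\end{aligned}
$$

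Let $(A,V)$, with $V\in(0,1]$, solve

$$
A=\alpha I(V),\qquad V=\operatorname{mmse}(A).\tag{2}
$$

The matched pair of [1, 2] is

$$
L^*(y,\omega)=\sup_\zeta\Big\{-\log F\Big(\frac{y\zeta}{\sqrt V}\Big)-\frac{(\zeta-\omega)^2}{2V}\Big\},\qquad
R^*(m)=\sup_\gamma\{\gamma m-\Lambda_A(\gamma)\}-\frac{Am^2}2 .\tag{3}
$$

We write $H^*$ for the corresponding objective (1).

### 3.1 Theoretical results

The first theorem sets the benchmark. It follows from [3] and state evolution once the solutions of (2) are understood.

**Theorem 1 (The Bayes error).** *Let Assumption 1 hold, and let $s\le s_0(\alpha,\eta)$. Then (2) has a unique solution. For a constant $\kappa=\kappa(\eta)>0$,*

$$
V=(1+o_s(1))\frac{s^2}{\alpha^2\kappa^2},\qquad A=(1+o_s(1))\frac{\alpha^2\kappa^2}{s}.\tag{4}
$$

*Furthermore:*

- *$\mathbb E\|\bar\theta-\theta^*\|^2/p\to V$, and $\operatorname{err}(\bar\theta)\to e_B:=\eta+\frac{1-2\eta}\pi\arccos\sqrt{1-V}$ in probability.*
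- *$\mathbb E\|\theta^t-\bar\theta\|^2/p\to V_t-V$ for each $t$, and $V_t\to V$ as $t\to\infty$.*

The global minimizer of the matched objective is very far from this benchmark.

**Theorem 2 (The matched pair).** *Let Assumption 1 hold, and let $s\le s_0(\alpha,\eta)$. W.h.p., every global minimizer $\hat\theta$ of $H^*$ satisfies*

$$
\frac{\|\hat\theta\|^2}p\le Cs,\qquad \frac{\|\hat\theta-\theta^*\|^2}p\ge1-C\sqrt s,\qquad \operatorname{err}(\hat\theta)\ge\eta+c .
$$

Our main result is that no other pair reaches the benchmark either.

**Theorem 3 (Every pair).** *Let Assumption 1 hold, and let $s\le s_0(\alpha,\eta)$. Let $\mathcal F$ be a set of admissible pairs that is compact in $\|\cdot\|_*$, for example a single pair, and let $K\ge1$. There is $\delta>0$ with the following property. Suppose that an estimator $\hat\theta$ satisfies w.h.p.*

$$
H(\hat\theta)\le\inf H+\delta p
$$

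*for some pair in $\mathcal F$, which may be chosen using the data. Then:*

- *$\liminf_p\mathbb E\|\hat\theta-\theta^*\|^2/p\ge V+\delta$.*
- *If also $1/K\le\|\hat\theta\|/\sqrt p\le K$ w.h.p., then $\operatorname{err}(\hat\theta)\ge e_B+\delta$ w.h.p.*

We add three comments.

- The theorems hold for every $\alpha>0$, so they do not rely on being able to interpolate the data.
- The obstruction is statistical. The M-estimator is granted an exact global solver, while Algorithm 1 uses two matrix-vector products per step.
- The threshold $s_0$ does not depend on $\mathcal F$, but the gap $\delta$ does. We do not claim a gap that is uniform over all admissible pairs.

Finally, the matched objective can fail without label noise.

**Theorem 4 (A convex matched loss).** *There is an absolute constant $\alpha_0$ such that the following holds. Let Assumption 2 hold with $\alpha\ge\alpha_0$, let $\varepsilon>0$, and let $s\le s_0(\alpha,\varepsilon)$. For any solution of (2), the loss $L^*$ is convex, and w.h.p. every global minimizer of $H^*$ satisfies $\|\hat\theta-\theta^*\|^2/p\ge1-\varepsilon$. In contrast, $\limsup_p\mathbb E\|\bar\theta-\theta^*\|^2/p\le2/\alpha$.*

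## 4 Roadmap of the proof

Let $h$ be the binary entropy of $\eta$. No linear predictor has population log-loss below $h$.

The proof of Theorem 2 separates nearly sparse directions from the others. Along nearly sparse directions the empirical log-loss is uniformly close to the population one, so the matched loss is at least about $h$ per example. Some dense direction, however, misclassifies fewer than an $\eta$ fraction of the sample. The loss saturates at margins of order $\sqrt V\asymp s$, whereas the penalty has slope $O(\sqrt{\log(1/s)/s})$. Scaling the dense direction by $s^{3/4}$ therefore keeps its gain in loss and makes its penalty negligible. So the global minimizer cannot be nearly sparse, and the penalty then forces it to be short.

The proof of Theorem 3 adds a rigidity argument. The objective depends on $\theta$ only through the empirical laws of $\theta_j$ and of $(y_i,\langle x_i,\theta\rangle)$. One extra round of AMP realizes a rich family of perturbations of these laws around the posterior mean. If none of them lowers the objective, then $(L,R)$ is a multiple of $(L^*,R^*)$ up to additive constants. The dense vector above disposes of that remaining case.

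## 5 Conclusion and future work

The equivalence between Bayesian inference and M-estimation does not extend to all generalized linear models. It fails in sparse classification with noisy labels, although the posterior mean is easy to approximate there.

Two questions remain. One is whether the Bayes error can be approached along a non-compact sequence of losses and penalties. The other is to characterize the priors and channels for which the matched objective has the right global minimizer.

# Appendix

Assumption 1 is in force in Appendices A–C, and $s$ is small in terms of $\alpha$ and $\eta$.

## A The Bayes error

We first state the two results that we import.

**Fact A (Optimal overlap; [3, Theorem 2]).** *Define $\Psi_{in}$ and $\Psi_{out}$, up to additive constants, by $2\Psi_{in}'(a)=1-\operatorname{mmse}(a)$ and $2\Psi_{out}'(q)=I(1-q)$. Suppose that*

$$
\mathcal P(q)=\inf_{a\ge0}\{\Psi_{in}(a)+\alpha\Psi_{out}(q)-aq/2\}
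$$

*has a unique maximizer $q^*$ on $[0,1]$. If $\theta'$ is drawn from the posterior, then $|\langle\theta',\theta^*\rangle|/p\to q^*$ in probability.*

The regularity hypotheses of [3] hold here. The prior has all moments, and the link is bounded, integer-valued and continuous almost everywhere.

**Fact B (State evolution; [5, 8, 11]).** *Let $w_k(\gamma^0,\dots,\gamma^{k-1})$ and $u_k(y,\zeta^0,\dots,\zeta^k)$ be $C^1$ functions with bounded derivatives, with $u_k$ bounded. Apply them coordinatewise to get vectors $w^k$ and $u^k$, where*

$$
\zeta^k=Xw^k-\sum_{j<k}\mathbb E[\partial_jw_k]\,u^j,\qquad
\gamma^k=X^\top u^k-\alpha\sum_{j\le k}\mathbb E[\partial_ju_k]\,w^j .
$$

*The expectations refer to scalar variables defined recursively as follows, with $W_k=w_k(\Gamma_0,\dots,\Gamma_{k-1})$ and $U_k=u_k(Y,\zeta_0,\dots,\zeta_k)$.*

- *$(Z,\zeta_0,\dots,\zeta_k)$ is centered Gaussian, with covariance equal to the second moment matrix of $(\Theta,W_0,\dots,W_k)$, and $Y=\xi\operatorname{sign}Z$.*
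- *$\Gamma_k=\mu_k\Theta+G_k$. The sequence $(G_k)$ is centered Gaussian and independent of $\Theta$, with $\mathbb EG_jG_k=\alpha\mathbb EU_jU_k$, and $\mu_k=\alpha\mathbb E[ZU_k]-\alpha\sum_{j\le k}\mathbb E[\partial_ju_k]\,\mathbb E[\Theta W_j]$.*

*For each fixed $k$, the empirical laws of the rows of $(\theta^*,\gamma^0,\dots,\gamma^k)$ and of $(y,X\theta^*,\zeta^0,\dots,\zeta^k)$ converge in probability to the laws of their scalar counterparts, in the 2-Wasserstein distance.*

The cited results assume a Lipschitz link, and the sign link follows by approximation. Extend $u_k$ affinely to $y\in[-1,1]$, and replace $\operatorname{sign}z$ by $z/\tau$ clipped to $[-1,1]$. This changes $y$ by $O(\sqrt{\tau n})$ in norm. By induction on $k$, the scalar laws and coefficients converge as $\tau\to0$. Since $\|X\|_{op}$ is bounded, the iterates change by at most $\epsilon_k(\tau)\sqrt p$ w.h.p., where $\epsilon_k(\tau)\to0$.

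**Lemma 1.** *The map $S(v)=\operatorname{mmse}(\alpha I(v))$ has a unique fixed point $V\in(0,1]$. We have $S(v)>v$ for $v<V$ and $S(v)<v$ for $v>V$. Moreover $V_t\to V$, and (4) holds.*

*Proof.* Put $D=(F')^2/(F(1-F))$, a positive function with Gaussian tails. Summing over the label gives $I(v)=v^{-1}\mathbb ED(\zeta/\sqrt v)$. Hence, for $v<1$,

$$
\sqrt v\,I(v)=\frac1{\sqrt{2\pi(1-v)}}\int D(x)\exp\Big(-\frac{vx^2}{2(1-v)}\Big)dx .\tag{5}
$$

The right side is positive and $C^1$ on $[0,1/2]$. Let $\kappa$ be its value at zero. Then $d\log I/d\log v\to-1/2$ as $v\to0$. Since $I$ is also positive and continuous on $(0,1]$, we have $\alpha I\ge a_0$ for some $a_0>0$ independent of $s$.

Now let $a\ge a_0$. Put $U=\Gamma/\sqrt a$, $P=\mathbb P(\Theta\ne0\mid U)$ and $b=a/(a+s)$. Then

$$
a\operatorname{Var}(\Theta\mid U)=bP+b^2U^2P(1-P),\qquad \mathbb EP=s .
$$

The density of $U$ is $p_0+p_1$, where $p_0=(1-s)\phi$ comes from the atom and $p_1\le s^{3/2}/\sqrt{a_0}$ comes from the Gaussian component. Since $P=p_1/(p_0+p_1)$,

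$$
\mathbb E[(1+U^4)P(1-P)]\le\int(1+x^4)\min(p_0,p_1)\,dx\le Cs^{3/2}\log^{5/2}(1/s).
$$

Consequently, uniformly over $a\ge a_0$,

$$
a\operatorname{mmse}(a)=(1+o_s(1))s,\qquad a^2\,\mathbb E\big[\operatorname{Var}(\Theta\mid U)^2\big]=(1+o_s(1))s.\tag{6}
$$

By [10], $\operatorname{mmse}'(a)=-\mathbb E[\operatorname{Var}(\Theta\mid U)^2]$. So $d\log\operatorname{mmse}/d\log a=-1+o_s(1)$.

It follows that $S$ maps $(0,1]$ into $(0,2s/a_0]$. On the latter interval, $\log v\mapsto\log S(v)$ has derivative in $[1/3,2/3]$. It is thus a contraction of a closed half-line, which gives uniqueness, the sign pattern and convergence. Finally, $AV=(1+o_s(1))s$ and $A\sqrt V=(1+o_s(1))\alpha\kappa$ give (4). ∎

*Proof of Theorem 1.* For $q\in(0,1)$, the infimum defining $\mathcal P(q)$ is attained at the point $a(q)$ where $\operatorname{mmse}(a(q))=1-q$. Hence $2\mathcal P'(q)=\alpha I(1-q)-a(q)$. By Lemma 1 this is positive for $q<1-V$ and negative for $q>1-V$. The function $\mathcal P$ is continuous on $[0,1)$, and $\mathcal P(1)=-\infty$ because $\int_0^\infty\operatorname{mmse}=\infty$ by (6). So Fact A applies with $q^*=1-V$.

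Write $O=\langle\theta',\theta^*\rangle/p$. Its moments are bounded in $p$, so

$$
\mathbb E\|\bar\theta-\theta^*\|^2/p=1-\mathbb EO\ge1-\mathbb E|O|\to V .
$$

For the upper bound we use the score identities

$$
\mathbb E[g_v\mid\zeta]=0,\qquad \mathbb E[\partial_\zeta g_v]=-I(v),\qquad \mathbb E[Z\mid Y,\zeta]=\zeta+vg_v(Y,\zeta).\tag{7}
$$

With these, induction shows that Algorithm 1 is an instance of Fact B with $\mathbb EW_t^2=\mathbb E\Theta W_t=1-V_t$ and $\mu_t=\mathbb EG_t^2=A_t$. Thus $\|\theta^t-\theta^*\|^2/p\to V_t$ in probability. The convergence also holds in expectation, since $\|\theta^t\|/\sqrt p$ is at most a $p$-independent multiple of $\|X\|_{op}$.

The posterior mean minimizes the expected squared error and $V_t\to V$, so $\mathbb E\|\bar\theta-\theta^*\|^2/p\to V$. The Pythagorean identity then gives $\mathbb E\|\theta^t-\bar\theta\|^2/p\to V_t-V$. In particular, both $\|\bar\theta\|^2/p$ and $\langle\bar\theta,\theta^*\rangle/p$ tend to $1-V$ in probability, which gives the limit of $\operatorname{err}(\bar\theta)$. ∎

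We record one consequence. Let $\Sigma$ be the posterior covariance. Then

$$
p^2\,\mathbb EO^2=\mathbb E\|\bar\theta\bar\theta^\top+\Sigma\|_F^2\ge p^2(\mathbb EO)^2+\mathbb E\|\Sigma\|_F^2 .
$$

Both $\mathbb EO^2$ and $(\mathbb EO)^2$ tend to $(1-V)^2$, so $\mathbb E\|\Sigma\|_F=o(p)$. Therefore, for every unit vector $e$ computed from the data,

$$
\langle e,\theta^*-\bar\theta\rangle/\sqrt p\to0\quad\text{in probability}.\tag{8}
$$

## B The matched objective

Put $\ell=-\log F$, $\ell_+=-\log(1-\eta)$ and $\ell_-=-\log\eta$, so that $h=(1-\eta)\ell_++\eta\ell_-$. A change of variables in (3) gives

$$
L^*(y,\omega)=\bar L(y\omega/\sqrt V),\qquad \bar L(x)=\sup_u\{\ell(x+u)-u^2/2\}.\tag{9}
$$

The function $\bar L$ is non-increasing and does not depend on $s$. It satisfies $0\le\ell\le\bar L\le\ell_-$. For $x>0$ we have $\bar L(x)\le\max\{\ell(x/2),\ell_--x^2/8\}$, so $\bar L(x)\to\ell_+$ as $x\to\infty$.

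The next lemma holds for any prior.

**Lemma 2.** *We have $R^*(m)\ge-\log\mathbb Ee^{-A(\Theta-m)^2/2}\ge0$. If $P_0\ge w_0\delta_0+sN(0,1/\beta)$ as measures, then*

$$
R^*(m)\le\log\frac1{w_0}+\lambda|m|+\frac{\beta m^2}2,\qquad\text{where }\lambda^2=(A+\beta)\log\frac{A+\beta}{\beta s^2}.
$$

*Proof.* For the lower bound, take $\gamma=Am$ in (3). For the upper bound, keeping either the atom or the Gaussian component gives

$$
\Lambda_A(\gamma)\ge\max\Big\{\log w_0,\frac{\gamma^2-\lambda^2}{2(A+\beta)}\Big\}\ge\log w_0+\frac{(|\gamma|-\lambda)_+^2}{2(A+\beta)} .
$$

Hence $\gamma m-\Lambda_A(\gamma)\le\log(1/w_0)+\lambda|m|+(A+\beta)m^2/2$ for all $\gamma$. ∎

In particular $R^*(m)\to\infty$ as $|m|\to\infty$, so $H^*$ has a global minimizer. We next show that dense halfspaces overfit at every sampling ratio.

**Lemma 3.** *There are $c_0,c_1>0$, depending only on $\alpha$ and $\eta$, such that w.h.p. some $w$ with $\|w\|\le2\sqrt p$ satisfies*

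$$
\#\{i:y_i\langle x_i,w\rangle\le c_1\}\le(\eta-c_0)n .
$$

*Proof.* Fix a small $\tau\in(0,1)$, and let $z=X\theta^*$ and $u_i=y_i\mathbf 1\{|z_i|\le\tau\}$. Let $\tilde X$ be $X$ with its rows projected orthogonally to $\theta^*$. Given $\theta^*$, it is independent of $(z,y)$. Set $d=\tilde X^\top u$ and $w=\theta^*+2\tau d$.

Conditionally on $(\theta^*,z,y,d)$, the vector $Xd=\tilde Xd$ has the law of

$$
\frac{\|d\|^2}{\|u\|^2}\,u+\frac{\|d\|}{\sqrt p}\Big(I_n-\frac{uu^\top}{\|u\|^2}\Big)\mathbf G,\qquad \mathbf G\sim N(0,I_n).
$$

Here $\|d\|^2/\|u\|^2\to1$ and $\|u\|^2/p\to\alpha\,\mathbb P(|Z|\le\tau)$. The projection changes $\mathbf G$ by a vector whose norm is bounded in probability. So the empirical law of the margins $y_i\langle x_i,w\rangle$ converges to the law of

$$
B=YZ+2\tau\mathbf 1\{|Z|\le\tau\}+\sigma G,\qquad \sigma=2\tau\sqrt{\alpha\,\mathbb P(|Z|\le\tau)}\le2\sqrt\alpha\,\tau^{3/2},
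$$

where $G$ is independent of $(Y,Z)$. Also $\|w\|^2/p\to1+\sigma^2$.

Unless $|Z|>\tau$ and the label is flipped, we have $B\ge|Z|+\sigma G$. Therefore

$$
\mathbb P(B\le0)\le\eta\,\mathbb P(|Z|>\tau)+\mathbb P(|Z|\le\sigma|G|)\le\eta-\frac{\eta\tau}2+2\sqrt\alpha\,\tau^{3/2}.
$$

For small $\tau$ this is less than $\eta$, and $\sigma\le1$. Since $B$ has a density, we can choose $c_0,c_1>0$ with $\mathbb P(B\le c_1)<\eta-c_0$. ∎

Nearly sparse directions do not overfit, whatever the scale of the vector.

**Lemma 4.** *For every $\varepsilon>0$ there are $r,\varrho>0$, depending only on $\varepsilon,\alpha,\eta$, such that the following holds w.h.p. If $\theta/\|\theta\|$ is within distance $r$ of a unit vector with at most $\varrho p$ nonzero entries, then*

$$
\frac1n\sum_i\ell(y_i\langle x_i,\theta\rangle)\ge h-\varepsilon .
$$

*Proof.* Condition on $\theta^*\ne0$ and fix $\tau\in(0,1/2)$. For a unit vector $e$, put $t_i(e)=\sqrt p\,y_i\langle x_i,e\rangle$. Call $e$ *good* if the empirical distribution function of the $t_i(e)$ is uniformly within $\tau$ of the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], a fixed $e$ is good with probability at least $1-2\exp(-2n\tau^2)$.

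The $\varrho p$-sparse unit vectors have a $(\tau^3/2)$-net of size at most $(18/(\varrho\tau^3))^{\varrho p}$. For small $\varrho$ this is at most $\exp(n\tau^2)$, so w.h.p. every net point is good.

Given $x_i$, the label has entropy $h$. Since $F(t)+F(-t)=1$, Gibbs' inequality gives $\mathbb E\,\ell(bt_i(e))\ge h$ for every $b>0$. As $\ell$ is monotone and bounded, a good $e$ satisfies

$$
\frac1n\sum_i\ell(bt_i(e))\ge h-C\tau\quad\text{for all }b>0 .
$$

It also has at most $3\tau n$ indices with $|t_i(e)|\le\tau$.

Now let $\|e'-e\|\le\tau^3$. By the bound on $\|X\|_{op}$, at most $C\tau^2n$ indices have $|t_i(e')-t_i(e)|>\tau^2$. Outside these two sets of indices, $t_i(e')/t_i(e)\in[1-\tau,1+\tau]$. Since $\sup_x|x\ell'(x)|<\infty$, the last display also holds for $e'$, with a larger $C$. Choose $\tau$ so that $C\tau\le\varepsilon$, and put $r=\tau^3/2$. ∎

*Proof of Theorem 2.* Let $\theta^\circ=s^{3/4}w$, with $w$ from Lemma 3. Apply Lemma 2 with $w_0=1-s$ and $\beta=s$. By (4), $\lambda\le C\sqrt{\log(1/s)/s}$. Since $\|w\|_1\le2p$,

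$$
\frac1p\sum_jR^*(\theta^\circ_j)\le Cs+2\lambda s^{3/4}=o_s(1).
$$

At most $(\eta-c_0)n$ examples have margin at most $c_1$ under $w$, and each of them costs at most $\ell_-$. Every other example costs at most $\bar L(c_1s^{3/4}/\sqrt V)$, which is $\ell_++o_s(1)$ by (4). With $\Delta=c_0(\ell_--\ell_+)/2$, we obtain w.h.p.

$$
H^*(\theta^\circ)\le n(h-\Delta).\tag{10}
$$

Let $\hat\theta$ be a global minimizer. Since $R^*\ge0$ and $\bar L\ge\ell$,

$$
\frac1n\sum_i\ell\big(y_i\langle x_i,\hat\theta/\sqrt V\rangle\big)\le h-\Delta .
$$

In particular $\hat\theta\ne0$, because $\ell(0)=\log2>h$. By Lemma 4 with $\varepsilon=\Delta/2$, the direction $\hat\theta/\|\hat\theta\|$ is at distance more than $r$ from every $\varrho p$-sparse unit vector. For $s\le\varrho/2$, the vector $\theta^*/\|\theta^*\|$ is one of these w.h.p. Hence $\angle(\hat\theta,\theta^*)\ge r$, which proves the bound on the test error.

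It remains to bound the norm. Lemma 2 gives

$$
R^*(m)\ge-\log(e^{-Am^2/2}+s)\ge\min\{Am^2/2,\log(1/s)\}-\log2 .
$$

Together with (10), this yields $\sum_j\min\{A\hat\theta_j^2/2,\log(1/s)\}\le Cp$. Write $\hat\theta=\theta'+\theta''$, where $\theta'$ keeps the coordinates with $A\hat\theta_j^2/2>\log(1/s)$. Then $\theta'$ has at most $Cp/\log(1/s)\le\varrho p$ nonzero entries, and $\|\theta''\|^2\le2Cp/A$. If $\theta'\ne0$, then

$$
r<\Big\|\frac{\hat\theta}{\|\hat\theta\|}-\frac{\theta'}{\|\theta'\|}\Big\|\le\frac{2\|\theta''\|}{\|\hat\theta\|}.
$$

If $\theta'=0$, then $\hat\theta=\theta''$. In both cases (4) gives $\|\hat\theta\|^2\le Csp$. The bound on the squared error follows because $\|\theta^*\|^2/p\to1$. ∎

## C Arbitrary losses and penalties

In this section $s$ is fixed, and constants may depend on it and on the pair $(L,R)$. The scalar variables of Section 3 are taken at $a=A$ and $v=V$. We write $f=f_A$ and $g=g_V$, and define

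$$
T(y,\zeta)=\zeta+Vg(y,\zeta),\qquad M=f(\Gamma),\qquad\Omega=T(Y,\zeta).
$$

**Lemma 5.** *The variables $M$ and $(Y,\Omega)$ have densities $\mu(m)$ and $\nu(y,\omega)$, which are strictly positive Schwartz functions of $m$ and $\omega$. The matched pair is smooth, and*

$$
\partial_\omega L^*(y,T(y,\zeta))=-g(y,\zeta),\qquad (R^*)'(f(\gamma))=\gamma-Af(\gamma).\tag{11}
$$

*Proof.* We have $f'=\operatorname{Var}(\Theta\mid\Gamma)>0$ and $\partial_\zeta T=\operatorname{Var}(Z\mid Y,\zeta)/V>0$. From their explicit forms, $f(\gamma)-\gamma/(A+s)$ and $T(y,\zeta)-\zeta$ are Schwartz functions. So $f$ and $T(y,\cdot)$ are increasing bijections whose derivatives of every order are bounded, with first derivative bounded away from zero. The densities of $\Gamma$ and $(Y,\zeta)$ are positive Schwartz functions, and such maps preserve this property.

The suprema in (3) are attained at the unique points where $T(y,\zeta)=\omega$ and $f(\gamma)=m$. Differentiating gives (11). ∎

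The *profile* of a vector $\theta$ is the pair formed by the empirical law of the $\theta_j$ and the empirical law of the $(y_i,\langle x_i,\theta\rangle)$. We compare profiles in the 2-Wasserstein distance. A pair of laws is *attainable* if it is the limit in probability of the profiles of some random vectors, which may depend on $\theta^*$. We call $(\mu,\nu)$ the *Bayes profile*.

For an admissible $(L,R)$, define

$$
\mathcal H(\mu',\nu')=\int R\,d\mu'+\alpha\int L\,d\nu',\qquad\mathcal H_B=\mathcal H(\mu,\nu).
$$

Both integrals are continuous at every pair of laws that have densities. This follows from the continuous mapping theorem and uniform integrability, by the first two items of Assumption 3. So if the profile of $\theta$ tends to such a pair $(\mu',\nu')$, then $H(\theta)/p\to\mathcal H(\mu',\nu')$.

**Lemma 6.** *The profile of $\bar\theta$ converges in probability to the Bayes profile. Moreover, let $\chi(m)$ and $\psi(y,\omega)$ be smooth and compactly supported, with $\mathbb E[\psi(Y,\Omega)g(Y,\zeta)]=0$. Put*

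$$
\sigma^2=\alpha\,\mathbb E\psi(Y,\Omega)^2,\qquad b_1=\frac{\mathbb E[M\chi(M)]}{1-V},\qquad b_2=\mathbb E[\chi'(M)f'(\Gamma)].
$$

*There is $\sigma'\ge0$ such that, for every $\varepsilon\in\mathbb R$, the laws of $M_\varepsilon$ and $(Y,\Omega_\varepsilon)$ form an attainable pair, where*

$$
M_\varepsilon=M+\varepsilon\big(\chi(M)+\sigma N\big),\qquad
\Omega_\varepsilon=\Omega+\varepsilon\big(\psi(Y,\Omega)+b_1\zeta+b_2g(Y,\zeta)+\sigma'N'\big),
$$

*and $N,N'$ are standard Gaussians independent of all the other variables.*

*Proof.* By Fact B and Theorem 1,

$$
\mathbb E(\zeta_t-\zeta_{t-1})^2=\mathbb E(W_t-W_{t-1})^2\le2(V_t-V)+2(V_{t-1}-V)\to0 .
$$

As $t\to\infty$, therefore, $(Y,Z,\zeta_{t-1},\zeta_t)$ converges to $(Y,Z,\zeta,\zeta)$, and $(\Theta,\Gamma_{t-1},W_t)$ converges to $(\Theta,\Gamma,M)$. These limits, and those below, hold in the 2-Wasserstein distance. Indeed, the Gaussian covariances converge, and the nonlinearities converge locally uniformly with uniformly linear growth. Since $X\theta^t=\zeta^t+V_tg^{t-1}$, the limiting profile of $\theta^t$ tends to the Bayes profile. Theorem 1 transfers this to $\bar\theta$.

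For the second claim, run Algorithm 1 until $\zeta^t$ has been computed. Then continue the recursion of Fact B with

$$
u^t=\psi(y,T(y,\zeta^t)),\qquad w^{t+1}=\gamma^t+\chi(\theta^t),
$$

where $\gamma^t$ and $\mu_t$ now refer to this new $u^t$. Set $d^t=w^{t+1}-\mu_t\theta^*$. Its scalar counterpart is $G_t+\chi(W_t)$. As $t\to\infty$,

$$
\mathbb EG_t^2\to\sigma^2,\qquad \mathbb EG_tG_{t-1}\to\alpha\,\mathbb E[\psi(Y,\Omega)g(Y,\zeta)]=0 .
$$

So $(W_t,\,G_t+\chi(W_t))$ converges to $(M,\,\chi(M)+\sigma N)$, with $N$ independent of $(\Theta,\Gamma)$.

On the sample side, the definition of $\zeta^{t+1}$ gives

$$
Xd^t=(\zeta^{t+1}-\mu_tX\theta^*)+u^t+\mathbb E\big[\chi'(W_t)f'_{A_{t-1}}(\Gamma_{t-1})\big]\,g^{t-1}.
$$

The last coefficient tends to $b_2$. The scalar counterpart of the first term tends to a variable $\zeta'$ that is jointly Gaussian with $(Z,\zeta)$ and independent of $\xi$. Since $M=\mathbb E[\Theta\mid\Gamma]$,

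$$
\mathbb E\zeta'Z=\mathbb E[\Theta\chi(M)]=\mathbb E[M\chi(M)]=\mathbb E\zeta'\zeta .
$$

As $\mathbb E\zeta Z=\mathbb E\zeta^2=1-V$, the difference $\zeta'-b_1\zeta$ is independent of $(Y,Z,\zeta)$. We write it as $\sigma'N'$.

The vectors $\theta^t+\varepsilon d^t$, with $t=t(p)\to\infty$ slowly enough, have the required limiting profile. ∎

**Lemma 7 (Rigidity).** *Let $(L,R)$ be admissible. Suppose that $\mathcal H\ge\mathcal H_B$ at every attainable pair of laws with densities. Then there are constants $c_*\ne0$, $k_0$ and $k(\pm1)$ such that*

$$
L(y,\cdot)=c_*L^*(y,\cdot)+k(y),\qquad R=c_*R^*+k_0\qquad\text{almost everywhere}.
$$

*Proof.* For small $|\varepsilon|$, the variables $M_\varepsilon$ and $\Omega_\varepsilon$ are smooth functions of $\Gamma$ and $\zeta$, respectively, with positive derivative when $Y,N,N'$ are held fixed. So they have densities. By Lemma 6, the function

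$$
E(\varepsilon)=\mathbb ER(M_\varepsilon)+\alpha\,\mathbb EL(Y,\Omega_\varepsilon)
$$

has a local minimum at zero. We compute its derivative by differentiating the densities, which requires no smoothness of $L$ or $R$.

*The loss.* Take $\chi=0$, so that $b_1=b_2=0$. Convolving a Schwartz density with $N(0,O(\varepsilon^2))$ changes it by $O(\varepsilon^2)$ in $L^1((1+x^2)dx)$. Hence $\mathbb ER(M_\varepsilon)=\mathbb ER(M)+O(\varepsilon^2)$.

The density of $(Y,\Omega+\varepsilon\psi(Y,\Omega))$ is $\nu-\varepsilon\,\partial_\omega(\psi\nu)+O(\varepsilon^2)$, where the remainder is uniform and supported in a fixed compact set. Adding $\varepsilon\sigma'N'$ changes this density by a further $O(\varepsilon^2)$ in the weighted $L^1$ norm. So $E'(0)=0$ reads

$$
\mathcal D(\psi):=-\sum_y\int L\,\partial_\omega(\psi\nu)\,d\omega=0 .
$$

By (11), this holds for every $\psi$ in the kernel of the linear functional $\psi\mapsto\mathbb E[(\psi\,\partial_\omega L^*)(Y,\Omega)]$. Hence $\mathcal D$ equals $c_*$ times that functional, for some $c_*\in\mathbb R$. Since $\nu$ is smooth and positive, $\psi\nu$ ranges over all test functions. The distributional derivative of $L(y,\cdot)-c_*L^*(y,\cdot)$ therefore vanishes, which proves the first identity.

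*The penalty.* Take $\psi=0$, so that $\sigma=0$. We may now replace $L$ by $c_*L^*+k(y)$ in $E(\varepsilon)$. By (11) and (7), the derivative of the loss term at zero is

$$
-c_*\alpha\,\mathbb E\big[g\,(b_1\zeta+b_2g+\sigma'N')\big]=-c_*Ab_2 .
$$

The derivative of the penalty term is $-\int R\,(\chi\mu)'$. On the other hand, (11) and Gaussian integration by parts give

$$
\mathbb E[(R^*)'(M)\chi(M)]=\mathbb E\big[\big(A(\Theta-M)+\sqrt A\,G\big)\chi(f(\Gamma))\big]=Ab_2 .
$$

So $E'(0)=0$ says that $\int(R-c_*R^*)(\chi\mu)'=0$ for every $\chi$. This proves the second identity.

Finally, $c_*=0$ would contradict the third item of Assumption 3. ∎

*Proof of Theorem 3.* **Step 1: a better vector.** Fix an admissible pair. We claim that there are $c',C'>0$ such that w.h.p. some vector $\theta^\dagger$ satisfies

$$
\|\theta^\dagger\|\le C'\sqrt p,\qquad H(\theta^\dagger)\le p(\mathcal H_B-c').\tag{12}
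$$

If the hypothesis of Lemma 7 fails, this follows from the definition of attainability. Otherwise, for Lebesgue-almost every $\theta$,

$$
H(\theta)/p-\mathcal H_B=c_*\big(H^*(\theta)/p-\mathcal H_B^*\big)+o_{\mathbb P}(1).
$$

Here $\mathcal H_B^*$ is the value of the matched pair at the Bayes profile. The error term comes from $\sum_ik(y_i)$ and does not depend on $\theta$. Since $H^*$ is continuous, we can move any vector off the exceptional null set with an arbitrarily small change in $H^*$.

Suppose that $c_*>0$. Evaluating (3) at its maximizer, and using $R^*\ge0$, gives

$$
\mathcal H_B^*\ge\alpha\,\mathbb E\,\ell(Y\zeta/\sqrt V)-\frac{\alpha VI(V)}2\ge\alpha h-\frac{AV}2 .
$$

The second inequality holds because the expectation is the conditional entropy of $Y$ given $\zeta$, which is at least $h$. By (4), $AV<\alpha\Delta$ for $s\le s_0(\alpha,\eta)$. So the vector in (10) yields (12).

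Suppose that $c_*<0$. Choose $m$ with $R^*(m)>\mathcal H_B^*+1$. Since $L^*\ge0$, the vector $(m,\dots,m)$ yields (12).

**Step 2: a neighborhood of the posterior mean.** Fix $(L,R)\in\mathcal F$ and a scale $b\in[1/K,2K]$. The objective $\theta\mapsto H(b\theta)$ comes from an admissible pair, so Step 1 applies to it. The profile of $\bar\theta$ tends to the Bayes profile, where $\mathcal H$ is continuous. Moving a vector by $r\sqrt p$ moves its profile by $O(r)$. Hence there is $r>0$ such that w.h.p.

$$
H(\theta)\ge H(b\theta^\dagger)+rp\qquad\text{whenever }\|\theta-b\bar\theta\|\le r\sqrt p .
$$

All the vectors involved, and their images under $X$, have norm $O(\sqrt p)$. The statement therefore persists, with $r/2$ in place of $r$ and the same comparison vector, for all pairs and scales in a neighborhood of $(L,R,b)$. Cover $\mathcal F\times[1/K,2K]$ by finitely many such neighborhoods. We obtain $\delta_1\in(0,1)$ such that w.h.p., simultaneously for all pairs in $\mathcal F$,

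$$
H(\theta)\le\inf H+\delta_1p\quad\Longrightarrow\quad\|\theta-b\bar\theta\|>\delta_1\sqrt p\ \text{ for all }b\in[1/K,2K].\tag{13}
$$

**Step 3: the errors.** Let $\hat\theta$ satisfy the left side of (13) w.h.p. Taking $b=1$ gives

$$
\frac{\mathbb E\|\hat\theta-\theta^*\|^2}p=\frac{\mathbb E\|\bar\theta-\theta^*\|^2}p+\frac{\mathbb E\|\hat\theta-\bar\theta\|^2}p\ge V+\delta_1^2-o(1).
$$

For the test error, take $b=\|\hat\theta\|/\|\bar\theta\|$. This lies in $[1/K,2K]$ w.h.p., because $\|\bar\theta\|^2/p\to1-V\in(1/4,1)$. Then (13) gives $\angle(\hat\theta,\bar\theta)\ge\delta_1/K$. By (8),

$$
\cos\angle(\hat\theta,\theta^*)\le\sqrt{1-V}\,\cos(\delta_1/K)+o_{\mathbb P}(1).
$$

Both conclusions follow for a small enough $\delta\le\delta_1^2$. ∎

## D Noiseless labels

*Proof of Theorem 4.* Now $\ell=-\log\Phi$ is convex. By (9), $\bar L$ is a supremum of convex functions, so $L^*$ is convex.

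Given $\theta^*\ne0$, the vector $X^\top y$ has mean $(n/p)\sqrt{2/\pi}\,\sqrt p\,\theta^*/\|\theta^*\|$ and total variance at most $n$. The estimator $\sqrt{\pi/2}\,X^\top y/\alpha$ therefore has limiting squared error at most $\pi/(2\alpha)$ per coordinate. This proves the bound for $\bar\theta$.

*The fixed point.* Formula (5) remains valid for $\eta=0$. It shows that $\sqrt v\,I(v)$ lies between two positive absolute constants on $(0,1]$. So any solution of (2) satisfies $c\alpha\le A\sqrt V\le C\alpha$ with absolute constants. In particular, $A$ is large when $\alpha\ge\alpha_0$.

To bound $\operatorname{mmse}(A)$, round the observation $\Theta+G/\sqrt A$ to an atom of $P_0$ if one lies within $\sqrt{8\log A/A}$, and otherwise leave it unchanged. The error is always at most $(\sqrt{8\log A}+|G|)/\sqrt A$. It is zero if $\Theta$ is an atom and $|G|\le\sqrt{8\log A}$. Thus, again with absolute constants,

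$$
\frac{c^2\alpha^2}{A^2}\le V\le\frac{Cs\log A}A+\frac C{A^3}.
$$

For large $\alpha_0$, the last term is at most half of the left side. Hence $A\log A\ge c/s$, and so $A\ge s^{-1/2}$ for small $s$.

*A short vector with a small objective.* Let $\theta^\circ=A^{-3/4}\theta^*$. Lemma 2 applies with $w_0=(1-s)/2$ and $\beta=1$, and it gives $\lambda\le C\sqrt{A\log A}$. So w.h.p.

$$
\frac1p\sum_jR^*(\theta_j^\circ)\le\log2+o_s(1).
$$

Next, use $\Phi(-u)\ge\phi(u)/(1+u)$ for $u\ge0$ in (9). This gives $0\le\bar L(x)\le C+\log_+(1/x)$ for $x>0$, and $\bar L(x)\to0$ as $x\to\infty$.

Put $b=A^{-3/4}/\sqrt V\ge cA^{1/4}$. The loss of $\theta^\circ$ on example $i$ is $\bar L(b|\langle x_i,\theta^*\rangle|)$. By monotonicity of $\bar L$ and the law of large numbers, the average loss is at most $\mathbb E\bar L(b|G|/2)+o_{\mathbb P}(1)$. This expectation is $o_s(1)$ by dominated convergence. Therefore, w.h.p.,

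$$
\min H^*\le p(\log2+o_s(1)).\tag{14}
$$

*The minimizers.* Fix $\tau\in(0,1/\sqrt2)$. The lower bound in Lemma 2 gives

$$
R^*(m)\ge-\log\big(\tfrac12+s+e^{-A/4}\big)\ \text{ for all }m,\qquad
R^*(m)\ge-\log\big(\tfrac14+s+e^{-A\tau^2/2}\big)\ \text{ for }|m|\ge\tau .
$$

These bounds equal $\log2-o_s(1)$ and $\log4-o_s(1)$. Since $L^*\ge0$, (14) forces all but an $o_s(1)$ fraction of the coordinates of any minimizer to lie in $(-\tau,\tau)$. W.h.p., a fraction $1/2-o_s(1)$ of the coordinates of $\theta^*$ equal $\pm\sqrt2$. Hence

$$
\|\hat\theta-\theta^*\|^2/p\ge\big(\tfrac12-o_s(1)\big)(\sqrt2-\tau)^2 .
$$

Choosing first $\tau$ and then $s$ small enough completes the proof. ∎
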